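# Optimal Oracle Complexity of Constrained Distributed Nonconvex Optimization over Time-varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** **This paper determines how many exact function values $N$ agents need to globally minimize the average of their univariate objectives over a $B$-strongly-connected directed network. We assume a known bound on the Lipschitz constants, or on a higher-order Sobolev or bounded-variation seminorm, and a known bound of order $NB$ on the flooding time. The proposed randomized algorithm, R-CPCA, i) finds an $\epsilon$ globally optimal solution with probability $1-\delta$, ii) uses a number of queries per agent that is worst-case optimal in $N$, $\epsilon$ and $\delta\le1/4$ up to constant factors, and iii) stops after $\mathcal O(NB)$ rounds if message sizes are unrestricted. For fixed $\delta$, the optimal number is $\Theta(1+1/(\epsilon\sqrt N))$ for Lipschitz objectives and $\Theta(1+(N\epsilon)^{-1/v}+(N\epsilon^2)^{-1/(2v+1)})$ for objectives whose $v$-th derivative, $v\ge1$, has bounded variation. Deterministic algorithms, including the E-CPCA of He, He, Chen and Guan, need order $1/\epsilon$ and $\epsilon^{-1/v}$, respectively, for every $N$. We also prove that the optimum cannot be attained uniformly in $N$ and $\epsilon$ if all queries precede communication.**

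## I. Introduction

In distributed optimization, a group of agents minimizes the average of objectives that are each accessible to one agent only. For nonconvex objectives, the usual first-order and zeroth-order methods guarantee only stationarity [1], [2]. Global optimality requires a search of the whole feasible set, which is expensive when function values are costly.

For univariate problems over time-varying digraphs, He, He, Chen and Guan [3] proposed E-CPCA, in which agents build Chebyshev proxies of degree at most $m$ and average them by push-sum. Their main complexity result [3, Theorem 5] gives $\mathcal O(m)$ queries per agent and $\mathcal O(N^{NB}\log(m/\epsilon))$ rounds. Here $m=\mathcal O(\epsilon^{-1/v})$ if the $v$-th derivatives have bounded variation [3, Remark 1]. The related algorithms in [4], [5] also approximate every local objective to the target accuracy.

The exponential round count is known to be avoidable with long messages, by flooding [6] or by history trees [7]. The oracle cost is less well understood. For a single objective in the classical smoothness classes, randomization does not change its order [8]. For averages, the closest results we know concern Monte Carlo parametric integration [9] and vector-valued mean computation [10]. These approximate the entire average in a norm, with a centralized query budget. They do not determine the cost of finding its minimum.

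Two questions thus arise. Can the agents share the work, although their objectives are unrelated? If so, by how much? We answer both. Our contributions are the following.

1) We develop Randomized CPCA (R-CPCA). For fixed confidence and small $\epsilon$, it improves on the best deterministic worst-case query bound by a factor of order $\sqrt N$ for Lipschitz objectives, and of order $N$ for the bounded-variation classes of [3]. It needs only four network-wide exchanges.
2) We prove matching lower bounds, with no logarithmic gap, for all univariate Sobolev and bounded-variation classes of integer order that consist of Lipschitz functions. They hold even for centralized adaptive algorithms.
3) We show that finishing all queries before communicating, as in [3], is suboptimal even with randomization. We also extend the matching bounds to sufficiently smooth multivariate objectives on boxes.

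Several ingredients are borrowed. Polynomial proxies come from [3]. Sampling only an interpolation residual is the classical separation of the main part [8], [11]. Our residual estimator is a discrete form of Monte Carlo indefinite integration [12]. Allocating samples by variance goes back to Neyman [13], and allocation by estimated norms is central to [10]. The lower bounds follow Bakhvalov's method of random bump functions, whose fixed-confidence form for integration appears in [11].

*Notations.* The subscript $i$ indexes agents and $c$ indexes cells. Constants hidden in $\mathcal O$, $\Theta$ and $\gtrsim$ depend only on the smoothness parameters $s,p$, the interpolation degree $r$ and, in Section VI, the dimension.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ agents. Agent $i$ knows a set $X_i\subset\mathbb R$ and can query exact values of $f_i:X_i\to\mathbb R$. The problem is

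$$f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad X=\bigcap_{i=1}^NX_i.\tag{1}$$

In round $t$, messages travel along the edges of a digraph $\mathcal G^t$. As in [3], agents store and send real numbers. They may also draw private random numbers.

**Assumption 1.** *The $X_i$ are compact intervals, and $X$ has nonempty interior.*

**Assumption 2.** *For each integer $k\ge0$, the union of $\mathcal G^{kB},\dots,\mathcal G^{(k+1)B-1}$ is strongly connected. The agents know a common integer $U\ge(N-1)B$ with $U=\mathcal O(NB)$.*

After an affine change of variable, $X=[0,1]$. Fix an integer $s\ge1$ and $p\in[1,\infty]$. For $p>1$, let $|g|_{s,p}=\|g^{(s)}\|_{L_p[0,1]}$. For $p=1$, let $|g|_{s,1}$ be the total variation of $g^{(s-1)}$ on $(0,1)$. Functions are continuous and derivatives are weak. Put

$$v=s-1/p,\qquad\theta=\min\{1/2,\,1/p\}.$$

**Assumption 3.** *We have $v\ge1$, and $|f_i|_{s,p}\le L$ for all $i$, where $s,p,L$ are known.*

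The condition $v\ge1$ makes every member of the class Lipschitz, as required in [3]. The pair $(s,p)=(1,\infty)$ gives all $L$-Lipschitz functions. The pairs $(v+1,1)$ give the bounded-variation classes of [3, Remark 1].

Throughout, $0<\delta\le1/4$ and

$$u=\ln(1/\delta),\qquad\tau=\min\{1,\,u/N\}.$$

An algorithm is *$(\epsilon,\delta)$-correct* if, on every admissible instance, with probability at least $1-\delta$ every agent outputs a value $f_e^*$ with $|f_e^*-f^*|\le\epsilon$. Query budgets must hold almost surely.

### B. Preliminaries

• *Exchanges:* Each agent draws a uniform label from $[0,1]$, so the labels are almost surely distinct. In an *exchange*, each agent creates a labeled record and forwards all records it knows for $2U$ rounds. Since $2U\ge NB$, this window contains $N-1$ complete blocks of Assumption 2. In each block, a record not yet known to everyone reaches a new agent. Hence all agents end with all $N$ records.

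• *A Maximal Inequality:* We use Lévy's inequality [14, Proposition 2.3]: partial sums of independent symmetric random vectors in a finite-dimensional normed space satisfy $\mathbb P(\max_{k\le n}\|S_k\|>x)\le2\mathbb P(\|S_n\|>x)$. The next lemma is a standard consequence. Vectors are compared coordinatewise, and only $d=1$ is needed before Section VI.

**Lemma 1.** *Let $(Z_j,Y_j)$ be finitely many independent pairs with $|Z_j|\le A$ and $Y_j\in\{0,\dots,N\}^d$. Put $V=\sum_j\mathbb EZ_j^2$ and*

$$W=\max_k\Big|\sum_j\big(Z_j\mathbf 1\{Y_j\le k\}-\mathbb E[Z_j\mathbf 1\{Y_j\le k\}]\big)\Big|.$$

*For $t>0$, we have $W\le4\sqrt{Vt}+2At$ with probability at least $1-2^{d+1}e^{-t}$.*

*Proof.* Assume $V>0$. Take independent uniform signs $\sigma_j$, and set $S=\sum_j\sigma_jZ_j$ and $W'=\max_k|\sum_j\sigma_jZ_j\mathbf 1\{Y_j\le k\}|$. Symmetrization with an independent copy and Jensen's inequality give $\mathbb Ee^{\lambda W}\le\mathbb Ee^{2\lambda W'}$ for $\lambda>0$.

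Condition on all the pairs and apply Lévy's inequality once in each coordinate of $k$, using the maximum norm over the remaining coordinates. This gives $\mathbb P(W'>x)\le2^d\mathbb P(|S|>x)$. Since $\cosh x\le1+x^2$ for $|x|\le1$, for $\lambda\le1/(2A)$ we obtain

$$\mathbb Ee^{\lambda W}\le2^{d+1}\mathbb Ee^{2\lambda S}=2^{d+1}\prod_j\mathbb E\cosh(2\lambda Z_j)\le2^{d+1}e^{4\lambda^2V}.$$

Thus $\mathbb P(W>4\lambda V+t/\lambda)\le2^{d+1}e^{-t}$. Take $\lambda=\min\{1/(2A),\sqrt{t/(4V)}\}$. □

## III. Algorithmic Framework

R-CPCA divides $X$ into $M$ equal closed cells and spends $\mathcal O(M)$ queries per agent. It has three stages. No agent approximates its own objective to the target accuracy. That accuracy is reached only after averaging.

### A. Construction of Coarse Local Proxies

Fix an integer $r\ge\max\{1,s-1\}$. Let $\Pi$ denote interpolation of degree $r$ at the Chebyshev points $(1-\cos(k\pi/r))/2$, $k=0,\dots,r$. For $c=1,\dots,M$ and $y\in[0,1]$, define

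$$F_{ic}(y)=f_i\Big(\frac{c-1+y}M\Big),\qquad G_{ic}=F_{ic}-\Pi F_{ic}.$$

Write $F_c$ and $G_c$ for their averages over $i$. Agent $i$ computes all its polynomials $\Pi F_{ic}$ with $rM+1$ queries.

### B. Cooperative Sampling of the Residuals

To take a *probe* in cell $c$, agent $i$ draws a fresh uniform $Y\in\{1,\dots,N\}$ and uses two queries to compute

$$Z=N\big[G_{ic}(Y/N)-G_{ic}((Y-1)/N)\big].$$

Since $G_{ic}(0)=0$, telescoping gives

$$\mathbb E\big[Z\mathbf 1\{Y\le k\}\big]=G_{ic}(k/N),\qquad k=0,\dots,N.\tag{2}$$

Every agent first takes one pilot probe $Z^0_{ic}$ in each cell. After an exchange, all agents compute

$$H_c=\sum_i(Z_{ic}^0)^2,\qquad H=\sum_cH_c,\qquad n_c=1+\lfloor MH_c/H\rfloor,\tag{3}$$

with $n_c=1$ if $H=0$. This choice ensures

$$\sum_cn_c\le2M,\qquad H_c/n_c\le H/M.\tag{4}$$

Every agent then takes $n_c$ new probes $(Z_{icj},Y_{icj})$ in cell $c$, and exchanges them together with its polynomials. Let $\hat G_c$ be the piecewise linear function with values

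$$\hat G_c(k/N)=\frac1{Nn_c}\sum_{i=1}^N\sum_{j=1}^{n_c}Z_{icj}\mathbf 1\{Y_{icj}\le k\}.\tag{5}$$

The global proxy on cell $c$ is $\hat F_c=\Pi F_c+\hat G_c$.

### C. Polynomial Optimization and Verification

Each agent finds the leftmost minimizer of every $\hat F_c$ and maps it back to a candidate $z_c\in X$. This involves only polynomials of degree at most $r$ on intervals. We treat this step as exact. A common deterministic solver with tolerance $\epsilon'$ would add $\epsilon'$ to the final error.

The agents then query their objectives at all $M$ candidates, exchange the values, and select the best candidate. Because of this verification, the proxy has to be accurate on only one cell that contains a minimizer. No union bound over cells is needed.

### D. Description of R-CPCA

**Algorithm 1** R-CPCA, for agent $i$

*Input:* the oracle for $f_i$, and $X_i,U,M,r$.

1. Draw a label and exchange $X_i$, thereby learning $N$ and $X$.
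2. Compute $\Pi F_{ic}$ for all $c$.
3. Take one pilot probe per cell, exchange the results, and compute (3).
4. Take $n_c$ new probes in each cell $c$. Exchange them and the polynomials.
5. Form the proxies by (5) and compute $z_1,\dots,z_M$.
6. Query and exchange $f_i(z_1),\dots,f_i(z_M)$.

*Output:* the first candidate $x_e^*$ that minimizes $f(z_c)$, and $f_e^*=f(x_e^*)$.

## IV. Performance Analysis of R-CPCA

### A. Accuracy

We begin by showing that an agent's residuals are small both individually and in aggregate. Let $\rho_{ic}$ be the Lipschitz constant of $G_{ic}$.

**Lemma 2.** *There is a constant $\kappa$, depending only on $r$, such that $A=\kappa LM^{-v}$ satisfies*

$$\rho_{ic}\le A,\qquad\sum_c\rho_{ic}^2\le A^2M^{1-2\theta}\qquad\text{for all }i.\tag{6}$$

*Proof.* Write $F=F_{ic}$. There is a polynomial $T$ of degree at most $s-1$ with $\operatorname{Lip}(F-T)\le|F|_{s,p}$. For $s=1$, take $T=0$. For $s\ge2$, take the Taylor polynomial at $0^+$. Then $|(F-T)^{(s-1)}|$ is bounded by the variation of $F^{(s-1)}$, which is at most $|F|_{s,p}$. Integrating $s-2$ times proves the claim.

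The operator $\Pi$ reproduces constants and maps $C[0,1]$ boundedly into a finite-dimensional space of polynomials. Hence $\operatorname{Lip}(g-\Pi g)\le\kappa\operatorname{Lip}(g)$ for some $\kappa=\kappa(r)$. Taking $g=F-T$ gives $\rho_{ic}\le\kappa|F_{ic}|_{s,p}$.

By scaling, $|F_{ic}|_{s,p}$ equals $M^{-v}$ times the seminorm of $f_i$ on the interior of cell $c$. The vector $(\rho_{ic})_c$ therefore has $\ell_p$-norm at most $A$. Its $\ell_2$-norm is at most $A$ for $p\le2$, and at most $AM^{1/2-1/p}$ for $p\ge2$. □

The next lemma controls the proxy on a single cell.

**Lemma 3.** *Fix a cell $c$ and let $\eta=\|\hat F_c-F_c\|_\infty$. Then $\eta\le2A$. Moreover, for $t\ge2$, with probability at least $1-5e^{-t}$,*

$$\eta\le6AM^{-\theta}\sqrt{t/N}+8At/N.$$

*Proof.* Every probe of agent $i$ in cell $c$ has $|Z|\le\rho_{ic}\le A$. Thus $|\hat G_c|\le A$. Also $|G_c|\le A$, which proves the first claim. By (6), every outcome of the pilot satisfies $H\le NA^2M^{1-2\theta}$. So (4) gives

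$$H_c/n_c\le NA^2M^{-2\theta}.\tag{7}$$

Let $V_c=\mathbb EH_c$. Independence and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give $\mathbb Ee^{-H_c/A^2}\le e^{-V_c/(2A^2)}$. By Markov's inequality, $V_c\le2H_c+2A^2t$ with probability at least $1-e^{-t}$. On this event, (7) yields

$$V_c/n_c\le2NA^2M^{-2\theta}+2A^2t.\tag{8}$$

Condition on the entire pilot. The $Nn_c$ new probes in cell $c$ are independent, and their second moments sum to $n_cV_c$. By (2) and Lemma 1, with conditional probability at least $1-4e^{-t}$,

$$\max_k|\hat G_c(k/N)-G_c(k/N)|\le\frac4N\sqrt{\frac{tV_c}{n_c}}+\frac{2At}N.$$

The $A$-Lipschitz function $G_c$ differs from its piecewise linear interpolant on this grid by at most $A/(2N)$. Together with (8), this gives

$$\eta\le4\sqrt2AM^{-\theta}\sqrt{t/N}+(4\sqrt2+2)At/N+A/(2N),$$

which implies the claim for $t\ge2$. □

**Theorem 4.** *Under Assumptions 1–3, almost surely all agents return the same $x_e^*\in X$ and $f_e^*=f(x_e^*)$, and $0\le f_e^*-f^*\le4\kappa LM^{-v}$. For every $\delta\in(0,1/4]$, with probability at least $1-\delta$,*

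$$f_e^*-f^*\le36\kappa LM^{-v}\big(\tau+M^{-\theta}\sqrt\tau\big).\tag{9}$$

*Proof.* The agents agree because they hold the same records. Fix a cell $c$ containing a minimizer of $f$. This choice does not depend on the random draws. Since $z_c$ minimizes the proxy on that cell,

$$f^*\le f_e^*\le f(z_c)\le f^*+2\eta.$$

The bound $\eta\le2A$ proves the almost sure estimate, and also (9) when $\tau=1$. Otherwise, apply Lemma 3 with $t=\ln(5/\delta)$, which satisfies $2\le t\le2.2u$. □

### B. Complexity

The following is our main result. Define

$$Q=1+\Big(\frac{L\tau}\epsilon\Big)^{1/v}+\Big(\frac{L\sqrt\tau}\epsilon\Big)^{1/(v+\theta)}.$$

**Theorem 5.** *Let Assumptions 1–3 hold, $\epsilon>0$ and $0<\delta\le1/4$.*

*i) For a suitable $M$, R-CPCA is $(\epsilon,\delta)$-correct, uses $\mathcal O(Q)$ zeroth-order queries per agent and no gradients, and stops after $8U=\mathcal O(NB)$ rounds. Its messages contain $\mathcal O(NQ)$ numbers.*

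*ii) In the worst case, every $(\epsilon,\delta)$-correct algorithm needs a budget of $\Omega(Q)$ queries per agent and at least $(N-1)B$ rounds.*

*Proof.* i) Take

$$M=\Big\lceil\max\big\{(72\kappa L\tau/\epsilon)^{1/v},\ (72\kappa L\sqrt\tau/\epsilon)^{1/(v+\theta)}\big\}\Big\rceil,$$

which the agents can compute after step 1. Each term in (9) is then at most $\epsilon/2$. By (4), steps 2, 3, 4 and 6 together use at most

$$(rM+1)+2M+4M+M=\mathcal O(Q)$$

queries per agent. There are four exchanges, and each record contains $\mathcal O(M)$ numbers.

ii) A positive query budget is necessary because the class contains all constants. The other two terms of $Q$ follow from Theorem 8 below.

For the rounds, take the directed cycle $1\to2\to\dots\to N\to1$, with edges present only in the last round of each block. In fewer than $(N-1)B$ rounds, agent $N$ learns nothing about $f_1$. Let all other objectives vanish. Then agent $N$ cannot distinguish $f_1\equiv0$ from $f_1\equiv3N\epsilon$, although the optimal values differ by $3\epsilon$. □

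**TABLE I.** Optimal order of queries per agent ($L=1$, $\delta$ fixed, additive 1 omitted)

| Class ($v\ge1$) | Deterministic algorithms | Randomized, attained by R-CPCA |
|---|---|---|
| Lipschitz | $1/\epsilon$ | $1/(\epsilon\sqrt N)$ |
| $v$-th derivative of bounded variation | $\epsilon^{-1/v}$, the bound in [3] | $(N\epsilon)^{-1/v}+(N\epsilon^2)^{-1/(2v+1)}$ |
| $s$-th derivative in $L_p$, $p\ge2$ | $\epsilon^{-1/v}$ | $(N\epsilon)^{-1/v}+(N\epsilon^2)^{-1/(2s)}$ |

The deterministic column follows from Theorem 8 and from minimizing the coarse proxies alone, using Lemma 2. In the second row, once $\epsilon\le N^{-(v+1)}$, the whole network makes $\mathcal O(\epsilon^{-1/v})$ queries. This is the bound that [3] gives for each single agent.

**Remark 1.** *Long messages are not needed for the saving in queries. In each window of $2U$ rounds, the agents can run maximum consensus on the labels of undelivered records, forwarding only the leading record. An empty window ends the exchange. R-CPCA then takes $8(N+1)U=\mathcal O(N^2B)$ rounds with messages of $\mathcal O(Q)$ numbers, and $Q=\mathcal O(1+(L/\epsilon)^{1/v})$.*

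**Remark 2.** *E-CPCA does not take $L$ as an input. It selects $m$ by testing finitely many points, which cannot certify a uniform error bound without further information. By Theorem 8, no finite budget works for all $L$. Our comparisons concern worst cases over the stated classes. We claim no improvement for analytic objectives, where [3] has $m=\mathcal O(\log(1/\epsilon))$.*

## V. Lower Bounds

### A. Reduction to Reading a Matrix

Let $q\ge1$ be an integer. Consider a centralized $(\epsilon,\delta)$-correct algorithm that makes at most $Nq$ adaptive queries in total. This covers every distributed algorithm with budget $q$ per agent. We call its randomness the *seed*.

In this section, $M=6000q$. Fix a smooth $\phi$ with support in $(0,1)$, $0\le\phi\le1$ and $\max\phi=1$. Put $\phi_c(x)=\phi(Mx-c+1)$. For a matrix $\xi\in\{-1,0,1\}^{N\times M}$ with at most $w$ nonzero entries per row, set

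$$f_i=h_w\sum_c\xi_{ic}\phi_c,\qquad h_w=\frac{LM^{-v}w^{-1/p}}{|\phi|_{s,p}}.\tag{10}$$

These objectives satisfy Assumption 3. Each query can be answered from one entry of $\xi$, so we may assume that the algorithm reads entries, each at most once. If all columns sum to zero, then $f^*=0$. If instead one column sums to $-k<0$ and the others to zero, then $f^*=-h_wk/N$.

The first lemma compares a balanced column with a slightly biased one.

**Lemma 6.** *Let $K$ be a positive multiple of 4, and let $0\le\Delta\le K/8$ and $0\le n\le K/4$ be integers. Let $\mu_0$ and $\mu_1$ be the laws of $n$ ordered draws without replacement from $K$ signs, of which $K/2$ and $K/2+\Delta$, respectively, are negative. Then*

$$\mathrm{KL}(\mu_0\|\mu_1)\le8\Delta^2/K,\qquad\mathbb E_{\mu_0}(d\mu_1/d\mu_0)^2\le e^{4\Delta^2/K}.$$

*Proof.* Before any of the draws, the balanced urn holds $n_-,n_+\ge K/4$ signs of the two kinds. After the same history, the biased urn holds $n_-+\Delta$ and $n_+-\Delta\ge K/8$. The conditional laws $\nu_0,\nu_1$ of the next draw satisfy

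$$\chi^2(\nu_0\|\nu_1)=\frac{\Delta^2}{(n_-+\Delta)(n_+-\Delta)}\le\frac{32\Delta^2}{K^2},\qquad\chi^2(\nu_1\|\nu_0)=\frac{\Delta^2}{n_-n_+}\le\frac{16\Delta^2}{K^2}.$$

The chain rule and $\mathrm{KL}\le\chi^2$ give the first bound. Successive conditioning bounds the second moment by $(1+16\Delta^2/K^2)^n$. □

**Lemma 7.** *Let $K\ge100u$ be a multiple of 4. Let $\xi$ be a random matrix as in (10), independent of the seed, whose columns sum to zero. Suppose that a fixed column has $K$ nonzero entries and that, given their positions and all other columns, their signs form a uniformly random balanced arrangement. If the algorithm reads at most $K/4$ of these entries with probability at least $3/4$, then*

$$\epsilon\ge h_w\sqrt{Ku}/(18N).$$

*Proof.* Put $\Delta=\lfloor\sqrt{Ku}/9\rfloor$, so that $\sqrt{Ku}/18\le\Delta\le K/8$. Suppose that $\epsilon<h_w\Delta/N$. Let $\mathbb P_0$ be the given law. Let $\mathbb P_1$ be the same law, except that the column has a uniform arrangement with $K/2+\Delta$ negative signs.

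Let $E$ be the event that $|f_e^*|\le\epsilon$ and at most $K/4$ nonzero entries of the column are read. Correctness gives $\mathbb P_0(E)\ge1/2$. Under $\mathbb P_1$ we have $f^*<-2\epsilon$, so $\mathbb P_1(E)\le\delta$.

By exchangeability, the signs can be drawn from an urn in the order in which they are read. Then $E$ depends only on the first $K/4$ draws and on independent variables with the same law under both measures. Data processing and Lemma 6 give

$$\frac12\ln\frac1{4\delta(1-\delta)}\le\frac{8\Delta^2}K\le\frac{8u}{81}.$$

However, the left side exceeds $u/10$, because its difference from $u/10$ is decreasing in $\delta\in(0,1/4]$ and positive at $1/4$. This is a contradiction. □

### B. Arbitrary Algorithms

**Theorem 8.** *Every algorithm that is $(\epsilon,\delta)$-correct under Assumption 3 and makes at most $Nq$ queries in total satisfies*

$$\epsilon\gtrsim Lq^{-v}\big(\tau+q^{-\theta}\sqrt\tau\big).$$

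*If it is deterministic, then $\epsilon\gtrsim Lq^{-v}$.*

*Proof. Step 1: a dip held by few agents.* Let

$$k=\min\{\lfloor\log_4(1/\delta)\rfloor,\ 1+\lfloor N/3\rfloor\},$$

so that $k\ge N\tau/3$. Choose a uniform column and a uniform set of $k$ rows. Put $-1$ in these positions and $0$ elsewhere, with $w=1$.

Fix the seed and consider the run on the zero matrix. At least $3M/4$ columns have at most $N/2$ entries read. The run therefore misses all $k$ chosen positions with probability at least

$$\frac34\prod_{j=0}^{k-1}\frac{N/2-j}{N-j}\ge\frac34\cdot\frac12\cdot4^{-(k-1)}\ge\frac32\delta.$$

On the zero matrix, $|f_e^*|\le\epsilon$ for a set of seeds of probability at least $3/4$. So on the random matrix, $|f_e^*|\le\epsilon$ with probability at least $9\delta/8>\delta$. As $f^*=-h_1k/N$ there, correctness forces

$$\epsilon\ge h_1k/(2N)\gtrsim Lq^{-v}\tau.\tag{11}$$

A correct deterministic algorithm is correct for every $\delta$, so it satisfies (11) with $\tau=1$.

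*Step 2: a small bias among many agents.* Put $\beta=1$ if $p\ge2$, and $\beta=M$ if $p<2$. If $N<200\beta u$, then $M^{-\theta}\le\beta^{-1/2}\le\sqrt{200\tau}$, and (11) already proves the theorem. Otherwise, let

$$K=4\lfloor N/(4\beta)\rfloor\ge N/(2\beta)\ge100u.$$

For $p\ge2$, support every column on the first $K$ rows, with $w=M$. For $p<2$, choose uniformly $M$ disjoint sets of $K$ rows as the column supports, with $w=1$. In both cases, fill the columns with independent uniform balanced signs.

We claim that, with probability at least $7/8$, fewer than $D=\lceil MK/32\rceil$ nonzero entries are read. For $p\ge2$, this follows from $Nq<MK/32$.

For $p<2$, fix the seed. A run up to its $D$-th nonzero answer is determined by the times and signs of these answers, so there are at most $\binom{Nq}D2^D$ such runs. Each prescribes the columns of $D$ distinct rows, which has probability at most $(K/(MK-D))^D\le(2/M)^D$. Since $D\ge N/64$, the total probability is at most

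$$\Big(\frac{4eNq}{DM}\Big)^D\le\Big(\frac{256e}{6000}\Big)^D\le\frac18.$$

This proves the claim.

When fewer than $D$ nonzero entries are read, fewer than $M/8$ columns have more than $K/4$ of them read. By averaging, some fixed column has more than $K/4$ of them read with probability at most $1/8+1/8$. Lemma 7 now gives

$$\epsilon\gtrsim h_w\sqrt{u/(\beta N)}\gtrsim Lq^{-v-\theta}\sqrt\tau.\qquad\square$$

### C. Algorithms That Query Before Communicating

Call an algorithm *query-first* if each agent chooses its queries using only the problem parameters, a shared seed and its own earlier answers. E-CPCA is of this type.

**Theorem 9.** *Every query-first algorithm that is $(\epsilon,\delta)$-correct under Assumption 3 and makes at most $q$ queries per agent satisfies*

$$\epsilon\gtrsim Lq^{-v}\sqrt\tau+Lq^{-s}\sqrt{\min\{1,\ln(2q)/N\}}.$$

*Proof.* Put $K=4\lfloor N/4\rfloor$. For the first term, (11) lets us assume $N\ge200u$. On the zero matrix, some column $c$ is read by at most $Nq/M$ agents in expectation. Fill its first $K$ rows with uniform balanced signs and leave all other entries zero, with $w=1$. This does not change which agents read column $c$. By Markov's inequality, more than $K/4$ do so with probability at most $8/6000$. Lemma 7 gives the first term.

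For the second term, (11) lets us assume $N\ge200$. Let $\mathbb P_0$ fill the first $K$ rows of every column with independent uniform balanced signs, with $w=M$. Let $\mathbb P_c$ instead give column $c$ exactly $K/2+\Delta$ negative signs, where

$$\Delta=\big\lfloor\sqrt{K\min\{K,\ln M\}}/8\big\rfloor\ge1.$$

Let $S_c$ be the set of agents among the first $K$ that read column $c$. It is determined by the seed and the other columns, so it has the same law under $\mathbb P_0$ and $\mathbb P_c$. Let $\Lambda_c$ be the likelihood ratio of $\mathbb P_c$ to $\mathbb P_0$ for the seed and all answers if $|S_c|\le K/4$, and zero otherwise. For $\Lambda=M^{-1}\sum_c\Lambda_c$, the bound $\sum_c|S_c|\le Nq$ gives $\mathbb E_0\Lambda\ge1-8/6000$.

Conditioning on the seed and the other columns, Lemma 6 gives $\mathbb E_0\Lambda_c^2\le M^{1/16}$. For $c\ne c'$, the columns are independent, so $\Lambda_c\Lambda_{c'}$ is a truncated likelihood ratio for biasing both. Hence $\mathbb E_0\Lambda_c\Lambda_{c'}\le1$. It follows that

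$$\mathbb E_0(\Lambda-1)^2\le M^{-15/16}+16/6000<0.01.$$

For $E=\{|f_e^*|\le\epsilon\}$, the Cauchy–Schwarz inequality yields

$$\frac1M\sum_c\mathbb P_c(E)\ge\mathbb E_0[\Lambda\mathbf 1_E]\ge\frac34-0.1>\delta.$$

Correctness forces $\epsilon\ge h_M\Delta/N$, which gives the second term. □

Fix $N$ and $\delta$, and let $\epsilon$ be sufficiently small. For Lipschitz objectives, query-first algorithms then need $\Omega(L/\epsilon)$ queries per agent, with a constant independent of $N$, so they lose the whole factor $\sqrt N$. For $p<\infty$, they lose a factor of order at least $N^{1/(2v)}$.

## VI. Extension to Multivariate Objectives

Let the $X_i$ be compact axis-parallel boxes in $\mathbb R^d$, with $X$ normalized to $[0,1]^d$. Let $|g|_{s,p}$ now be the usual Sobolev seminorm of order $s$.

**Theorem 10.** *Suppose that $s>d+d/p$, or that $s=d$ and $p=\infty$. Under Assumption 2 and a known bound $|f_i|_{s,p}\le L$, Theorems 5 and 8 hold with $v=s/d-1/p$.*

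*Proof.* Round $M$ up to a $d$-th power, which increases it by a factor of at most $2^d$. Use $M$ congruent cubes as cells, and let $\Pi$ be tensor-product interpolation. Rescaling a cell to the unit cube multiplies the seminorm by $M^{-v}$.

Two classical facts apply on the unit cube [15, Section 3.1]. The space $W^{s,p}$ embeds in $W^{d,\infty}$ under our hypothesis. Also, $\inf_T\|F-T\|_{W^{s,p}}\le C|F|_{s,p}$, where $T$ ranges over polynomials of degree below $s$. Since $\Pi$ reproduces these polynomials and is bounded on $W^{d,\infty}$, (6) holds for $\rho_{ic}=2^d\|G_{ic}\|_{W^{d,\infty}}$, with $\kappa$ depending on $d,r,s,p$.

A probe now draws $Y\in\{0,\dots,N\}^d$ with independent coordinates. Each equals $0$ with probability $1/2$ and each other value with probability $1/(2N)$. At $Y/N$, apply to $G_{ic}$ the backward difference of step $1/N$ in every coordinate where $Y$ is nonzero. Divide the result by the probability of the drawn index to obtain $Z$. This uses at most $2^d$ queries.

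If $Y$ has $j$ nonzero coordinates, its probability is $2^{-d}N^{-j}$, and the mixed difference has modulus at most $N^{-j}\|G_{ic}\|_{W^{d,\infty}}$. Hence $|Z|\le\rho_{ic}$. Telescoping in each coordinate gives (2).

Extend (5) by multilinear interpolation, whose error on $G_c$ is at most $d2^{-d}A/N\le A/(2N)$. Break ties among minimizers lexicographically. The proofs of Lemma 3 and Theorems 4 and 5 i) now apply with $t=\ln((2^{d+1}+1)/\delta)$ and constants depending on $d$.

The proof of Theorem 8 uses only $6000q\le M=\mathcal O(q)$ and $M$ disjoint bumps of height 1 and seminorm $M^v|\phi|_{s,p}$. A smooth bump rescaled to each cube provides these. The lower bound on rounds is unchanged. □

## VII. Conclusion

We have determined, up to constant factors, the worst-case number of exact queries per agent for problem (1) under Assumptions 1–3. R-CPCA attains it by i) building coarse local proxies, ii) sampling their residuals cooperatively, and iii) verifying one candidate per cell. Both randomization and communication between queries are necessary for this rate. Noisy oracles, multivariate classes rougher than those of Theorem 10, and the best round complexity with short messages are not settled here.
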